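# A Short Proof of Universal Convergence in Adaptive Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated method AdaFed of Wang, Dadras and Yurtsever converges on smooth nonconvex, smooth convex and Lipschitz convex problems without knowing which class it faces. Its existing analysis treats the classes separately, and bounds the client drift, the server displacements and the step size in terms of one another. We prove the whole theorem from three short lemmas. The main observation is that one telescoping sum, the total decrease of the squared step size, controls both the drift and the one-round delay of the step size. The three rates then follow from a single inequality. The assumptions are unchanged, and the leading stochastic term improves from $\log^2T/\sqrt T$ to $\log T/\sqrt T$.

## 1 Introduction

In federated learning (FL), $m$ clients cooperate through a server to solve

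$$\min_{x\in\mathbb R^d}F(x):=\frac1m\sum_{i=1}^mF_i(x).\tag{1}$$

Client $i$ can query only its own loss $F_i$, and it saves communication by taking $K$ stochastic gradient steps between aggregations (McMahan et al., 2017). A good step size normally depends on the smoothness of the losses and on the noise level, which are rarely known.

With a single machine, AdaGrad step sizes avoid the need for this information (Duchi et al., 2011; Levy et al., 2018). Wang, Dadras and Yurtsever (2026), abbreviated WDY below, obtained such a guarantee in FL. Their main theorem covers three problem classes with one method, AdaFed. It allows arbitrary step-size parameters and assumes neither bounded iterates nor uniformly bounded heterogeneity.

Two effects complicate its proof: clients drift away from the server model, and the step size reacts to a gradient only one round later. In the smooth cases, WDY bound the drift by the server displacements, the displacements by the step-size accumulator, and the accumulator by the drift. They resolve this cycle for the first moment of the accumulator and then return for its second moment. Altogether, their argument uses eight lemmas on the trajectory and three separate convergence proofs. This raises a question:

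*Can the drift be bounded before anything is known about convergence, so that one short argument covers all three classes?*

### 1.1 Our contributions

We show that it can.

- **Drift bound.** The total conditional mean-square drift is $O(1+\sigma^2)$ almost surely, where $\sigma$ is the noise level. The bound comes directly from the step-size rule and removes the cycle described above.
- **Unified proof.** One inequality, (7) below, yields all three rates. It needs no separate first-moment analysis, no shifted summation lemma and no coupling with noiseless local trajectories.
- **Sharper rates.** The largest noise value enters our estimates as a summand, whereas it multiplies a logarithm in WDY. This saves a logarithmic factor (Table 1) and partly answers their question on removing such factors.

**Table 1.** Dependence of the bounds on the number of rounds $T$, with all other parameters fixed.

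| Problem class | Exact gradients (both proofs) | Stochastic (WDY) | Stochastic (Theorem 4.3) |
|---|---|---|---|
| Smooth nonconvex | $1/T$ | $\log^2T/\sqrt T$ | $\log T/\sqrt T$ |
| Smooth convex | $1/T$ | $\log^2T/\sqrt T$ | $\log T/\sqrt T$ |
| Lipschitz convex | $\log T/\sqrt T$ | $\log^2T/\sqrt T$ | $\log T/\sqrt T$ |

Section 2 discusses earlier work and the ideas we take from it. Section 3 recalls the method, Section 4 states the theorem and outlines the argument, and Section 5 concludes. Appendices A and B contain the complete proof. Appendix C covers the slower local schedule that WDY also allow for smooth convex losses.

## 2 Related Work

**Universal adaptive optimization.** Levy et al. (2018) derive rates for smooth convex problems from an AdaGrad regret bound by bounding the squared gradients in terms of the error. Our final step is this self-bounding argument. For scalar AdaGrad without delay, nonconvex guarantees appear in Ward et al. (2020) and Attia and Koren (2023). Jiang (2026) studies that method under heavy tails using the second moment of a weighted gradient sum, a quantity that WDY and we also use. Ou and Wang (2026) show that its worst-case rate on smooth convex problems is no better than $\log T/\sqrt T$.

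**Delayed step sizes.** Li and Orabona (2019) analyze the centralized method whose step size omits the current gradient. We borrow their splitting (5) and their use of the maximal noise. Their finite-time bounds require the initial step size to be small relative to $1/L$, where $L$ is the smoothness constant. Wang and Yurtsever (2026) allow arbitrary parameters, but assume bounded steps or iterates in the stochastic setting.

**Adaptive federated optimization.** Earlier adaptive FL methods, such as those of Reddi et al. (2021), are analyzed under a specified smoothness class. To our knowledge, WDY give the only previous proof of the theorem considered here. We reuse four of their devices: Hardy's inequality for the drift, the comparison of consecutive server directions, the concavity of $(1+\log y)^2$, and the absorption of a martingale term through Doob's inequality. We invoke none of their results. The new steps are to apply Hardy's inequality to the telescoping sequence in (4), to combine the comparison of directions with (5), and to reduce every class to (7).

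## 3 The Algorithm

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}:=(\mathbb E[X^2])^{1/2}$ for a real random variable $X$. We write $\mathcal F_t$ for the history before round $t$, and $\mathbb E_t$ for expectation given $\mathcal F_t$. For nonsmooth convex $F_i$, the symbol $\nabla F_i$ denotes a measurable selection of subgradients. Unless indicated otherwise, indices range over $1\le t\le T$, $1\le i\le m$ and $0\le k<K$.

**Algorithm overview.** AdaFed takes a point $x_1$, parameters $\gamma,\eta>0$ and prescribed local scales $\tau_t>0$.

> **Algorithm 1 (AdaFed, due to WDY).** Set $\eta_1:=\eta/\gamma$. In round $t=1,\dots,T$:
>
> 1. Client $i$ starts at $x_{i,0}^t:=x_t$ and takes $K$ steps $x_{i,k+1}^t:=x_{i,k}^t-\tau_t\eta_tg_{i,k}^t$, where $g_{i,k}^t$ estimates $\nabla F_i(x_{i,k}^t)$.
> 2. The server sets
> $$x_{t+1}:=x_t+\frac1{mK\tau_t}\sum_i(x_{i,K}^t-x_t),\qquad\frac1{\eta_{t+1}^2}:=\frac1{\eta_t^2}\Big(1+\frac{\|x_{t+1}-x_t\|^2}{\eta^2}\Big).$$
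>
> Return $\bar x_T$, drawn uniformly from $x_1,\dots,x_T$.

With $\bar g_t:=\frac1{mK}\sum_{i,k}g_{i,k}^t$ and $r_t:=x_{t+1}-x_t$, the server step reads

$$r_t=-\eta_t\bar g_t,\qquad\frac1{\eta_{t+1}^2}=\frac1{\eta_t^2}+\frac{\|\bar g_t\|^2}{\eta^2}.\tag{2}$$

**The decrease of the step size.** On every trajectory,

$$w_t:=\eta_t^2-\eta_{t+1}^2\ge0,\qquad\sum_tw_t\le\eta_1^2.\tag{3}$$

Two identities relate $w_t$ to the displacement. The first rearranges the step-size rule, and the second splits $\|r_t\|^2=\eta_t^2\|\bar g_t\|^2$:

$$\eta_{t+1}\|r_t\|=\eta\sqrt{w_t},\tag{4}$$

$$\|r_t\|^2=\eta_{t+1}^2\|\bar g_t\|^2+w_t\|\bar g_t\|^2.\tag{5}$$

We use (4) for the drift and (5) for the delay.

## 4 Convergence Analysis

We work under the two assumptions of WDY. Let $\xi_{i,k}^t:=g_{i,k}^t-\nabla F_i(x_{i,k}^t)$, and let $\mathcal F_{t,k}^{(i)}$ be generated by $\mathcal F_t$ and the first $k$ queries of client $i$ in round $t$.

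**Assumption 4.1.** The value $F^\star:=\inf F$ is finite. In the convex cases, $F$ has a minimizer $x^\star$.

**Assumption 4.2.** Given $\mathcal F_t$, the noises of different clients in round $t$ are independent. For all $t,i,k$,

$$\mathbb E\big[\xi_{i,k}^t\mid\mathcal F_{t,k}^{(i)}\big]=0,\qquad\mathbb E\big[\exp(\|\xi_{i,k}^t\|^2/\sigma^2)\mid\mathcal F_{t,k}^{(i)}\big]\le e.$$

The value $\sigma=0$ stands for exact gradients.

### 4.1 Main results

Set

$$s:=\frac\sigma{\sqrt{mK}},\qquad A:=1+\sigma^2(1+\log T),\qquad\Lambda_T:=A+\log(1+s\sqrt T),\qquad\Gamma_T:=A+\log T.$$

The constant hidden in $\lesssim$ depends only on $\gamma$, $\eta$, the constant $L$ or $G$ below, and the initial data. These data are $H^2:=\frac1m\sum_i\|\nabla F_i(x_1)\|^2$, together with $F(x_1)-F^\star$ in the nonconvex case and $\|x_1-x^\star\|$ in the convex cases. There is no further dependence on $\sigma,m,K,T$ or $d$.

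**Theorem 4.3 (Universal convergence).** *Under Assumptions 4.1 and 4.2, run Algorithm 1 with any $\gamma,\eta>0$, any $T\ge1$, and*

$$\tau_t=1\ \text{ if }K=1,\qquad\tau_t\le\frac1{(K-1)t}\ \text{ if }K\ge2.\tag{6}$$

**(i) Smooth nonconvex.** *For $L$-smooth losses $F_i$,*

$$\mathbb E\|\nabla F(\bar x_T)\|^2\lesssim\frac{\Lambda_T^2}T+\frac{\sigma\Lambda_T}{\sqrt{mKT}}.$$

**(ii) Smooth convex.** *For convex $L$-smooth losses $F_i$,*

$$\mathbb E[F(\bar x_T)-F^\star]\lesssim\frac{\Lambda_T^2}T+\frac{\sigma\Lambda_T}{\sqrt{mKT}}.$$

**(iii) Lipschitz convex.** *For convex $G$-Lipschitz losses $F_i$,*

$$\mathbb E[F(\bar x_T)-F^\star]\lesssim\Big(\frac1{\sqrt T}+\frac\sigma{\sqrt{mKT}}\Big)\Gamma_T.$$

Theorem 4.4 of WDY is this statement with $\Lambda_T$ and $\Gamma_T$ replaced by

$$\mathcal C_T=A'(1+\log\mathcal U_T),\qquad\mathcal V_T=A'\big(1+\log((1+s)\sqrt T)\big)+(1+\sigma)\log T,$$

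where $A'=1+\sigma^2(1+\log(mKT))$ and $\mathcal U_T=1+s\sqrt T+(A'-1)\log A'$. Since $A'\ge A\ge1$, we have $\Lambda_T\le\mathcal C_T$ and $\Gamma_T\le\mathcal V_T$. Theorem 4.3 therefore implies their theorem for all parameter values. For exact gradients, $\Lambda_T=1$ and both smooth rates are $O(1/T)$.

### 4.2 Proof sketch

Up to a constant, the drift in round $t$ is at most $\eta_t\|x_t-x_1\|/t$ plus a term of mean size $(1+\sigma)/t$. By (4), the first quantity is bounded by a running average of the numbers $\eta\sqrt{w_j}$. Hardy's inequality and (3) show that it is square-summable (Lemma B.1).

Next, the first term of (5) has the usual logarithmic AdaGrad sum. In the second term, we bound $\|\bar g_t\|^2$ by a multiple of $\|\bar g_{t-1}\|^2$ plus noise. The previous direction has already entered $\eta_t$, so it contributes the same logarithm. The noise is multiplied by $w_t$, so by (3) its largest value is paid only once (Lemma B.2).

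Finally, let $a_t$ be the error in round $t$, namely $\frac12\|\nabla F(x_t)\|^2$ in case (i) and $F(x_t)-F^\star$ otherwise. Define

$$S:=\sum_t\mathbb E[a_t],\qquad Q^2:=\mathbb E\Big[\frac{\eta_1^2}{\eta_{T+1}^2}\Big]=1+\frac1{\gamma^2}\sum_t\mathbb E\|\bar g_t\|^2,\qquad Q\ge1.$$

One descent argument (Lemma B.3) gives, in all three cases,

$$S\lesssim Q\,(A+B+\log Q),\tag{7}$$

where $B$ bounds the total error caused by drift. For smooth losses, $B\lesssim A$ and $Q^2\lesssim S+A+s^2T$. For Lipschitz losses, $B\lesssim\Gamma_T$ and $Q\lesssim(1+s)\sqrt T$. The rates follow by substitution.

## 5 Conclusion

The step-size rule of AdaFed bounds the client drift independently of the progress of the method. Once this is used, universal convergence reduces to an inequality of the familiar AdaGrad form, with one logarithm fewer in the leading stochastic term. We have not revisited the separate results of WDY on partial participation and Hölder smoothness. Lemma B.3 may help in extending them to stochastic gradients.

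## References

- A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12:2121–2159, 2011.
- R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.
- G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.
- W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2026.
- K. Y. Levy, A. Yurtsever, and V. Cevher. Online adaptive methods, universality and acceleration. *NeurIPS*, 2018.
- X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
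- W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
- S. Reddi, Z. Charles, M. Zaheer, Z. Garrett, K. Rush, J. Konečný, S. Kumar, and H. B. McMahan. Adaptive federated optimization. *ICLR*, 2021.
- Z. Wang, A. Dadras, and A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.
- Z. Wang and A. Yurtsever. Universal adaptive proximal gradient methods via gradient mapping accumulation. arXiv:2605.05944, 2026.
- R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 21(219):1–30, 2020.

## A Preliminaries

### A.1 Classical inequalities

- **Hardy** (Hardy et al., 1952, Theorem 326). For $c_j\ge0$, we have $\sum_t\big(\frac1t\sum_{j\le t}c_j\big)^2\le4\sum_tc_t^2$.
- **Doob** (Durrett, 2019, Theorem 4.4.4). A square-integrable martingale $(N_n)$ satisfies $\mathbb E[\max_{n\le T}N_n^2]\le4\,\mathbb E[N_T^2]$.
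- **Smoothness.** An $\ell$-smooth function $V$ satisfies $V(x+r)\le V(x)+\langle\nabla V(x),r\rangle+\frac\ell2\|r\|^2$. If $V\ge0$, the choice $r=-\nabla V(x)/\ell$ gives $\|\nabla V(x)\|^2\le2\ell V(x)$.

### A.2 Notation for the analysis

The hypotheses of Theorem 4.3 are in force. Put $G:=0$ in the smooth cases and $L:=0$ in the Lipschitz case. Then, in every case,

$$\|\nabla F_i(x)-\nabla F_i(y)\|\le L\|x-y\|+2G.\tag{8}$$

Let $g_t:=\frac1m\sum_i\nabla F_i(x_t)$ and $\bar\xi_t:=\frac1{mK}\sum_{i,k}\xi_{i,k}^t$. Define the root-mean-square drift $\delta_t$ and noise $\nu_t$ by

$$\delta_t^2:=\frac1{mK}\sum_{i,k}\|x_{i,k}^t-x_t\|^2,\qquad\nu_t^2:=\frac1{mK}\sum_{i,k}\|\xi_{i,k}^t\|^2.$$

By (8) and the Cauchy–Schwarz inequality,

$$\|\bar g_t-g_t-\bar\xi_t\|\le L\delta_t+2G,\qquad\|\bar\xi_t\|\le\nu_t.\tag{9}$$

Given $\mathcal F_t$, the $mK$ noise vectors of round $t$ are centered and pairwise uncorrelated. Together with Jensen's inequality, this gives

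$$\mathbb E_t[\bar\xi_t]=0,\qquad\mathbb E_t\|\bar\xi_t\|^2\le s^2,\qquad\mathbb E_t[\nu_t^2]\le\sigma^2,\qquad\mathbb E\big[e^{\nu_t^2/\sigma^2}\big]\le e.\tag{10}$$

For $\sigma=0$, the last bound is replaced by $\nu_t=0$.

## B A unified analysis of the three classes

### B.1 Three lemmas

**Lemma B.1 (Drift).** *Almost surely,*

$$\delta_t\lesssim1+\nu_t,\qquad\sum_t\mathbb E_t[\delta_t^2]\lesssim1+\sigma^2.$$

*In the Lipschitz case, also $\sum_t\mathbb E_t[\delta_t]\lesssim(1+\sigma)(1+\log T)$.*

*Proof.* If $K=1$, then $\delta_t=0$. Let $K\ge2$, so that $K\tau_t\le2/t$. Applying (8) to the points $x_{i,k}^t$ and $x_1$ gives

$$\|x_{i,k+1}^t-x_t\|\le(1+L\tau_t\eta_1)\|x_{i,k}^t-x_t\|+\tau_t\eta_t\big(\|\nabla F_i(x_1)\|+2G+L\|x_t-x_1\|+\|\xi_{i,k}^t\|\big).$$

Unroll this recursion from $x_{i,0}^t=x_t$, using $(1+L\tau_t\eta_1)^K\le e^{LK\tau_t\eta_1}$. Taking the root mean square over $i,k$ yields

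$$\delta_t\le e^{LK\tau_t\eta_1}\,K\tau_t\,\eta_t\big(H+2G+L\|x_t-x_1\|+\nu_t\big).\tag{11}$$

Since $\eta_t\le\eta_{j+1}$ for $j<t$, identity (4) gives

$$\eta_t\|x_t-x_1\|\le\sum_{j<t}\eta_{j+1}\|r_j\|=\eta\sum_{j<t}\sqrt{w_j}.\tag{12}$$

Let $h_t:=\frac1t\sum_{j<t}\sqrt{w_j}$, which is $\mathcal F_t$-measurable. By (11), (12), Hardy's inequality and (3),

$$\delta_t\lesssim\frac{1+\nu_t}t+Lh_t,\qquad\sum_th_t^2\le4\sum_tw_t\le4\eta_1^2.$$

The three claims follow, because $\mathbb E_t[\nu_t^2]\le\sigma^2$ and because $L=0$ in the Lipschitz case. ∎

**Lemma B.2 (Delay).** *The vectors $\bar g_t$ and $x_t$ have finite moments of every order. In particular, $Q<\infty$. Moreover, $R:=\sum_t\|r_t\|^2$ satisfies*

$$\|R\|_{L^2}\lesssim A+\log Q.$$

*Proof.* Let $M:=\max_t\nu_t$. By (9) and Lemma B.1, $\|\bar g_t-g_t\|\lesssim1+M$. We also have $\|g_1\|\le H$, and (8) gives $\|g_t-g_{t-1}\|\le L\eta_1\|\bar g_{t-1}\|+2G$ for $t\ge2$. With $\bar g_0:=0$, the triangle inequality therefore yields

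$$\|\bar g_t\|^2\lesssim\|\bar g_{t-1}\|^2+1+M^2.\tag{13}$$

All moments of $M$ are finite by (10), so the first claim follows by induction.

Insert (13) into the last term of (5) and use $w_t\le\eta_t^2$:

$$\|r_t\|^2\lesssim\eta_{t+1}^2\|\bar g_t\|^2+\eta_t^2\|\bar g_{t-1}\|^2+w_t(1+M^2).$$

By (2), $\eta_{t+1}^2\|\bar g_t\|^2=\eta^2(1-\eta_{t+1}^2/\eta_t^2)\le\eta^2\log(\eta_t^2/\eta_{t+1}^2)$. Each of the three terms is thus bounded by a telescoping sequence, and

$$R\lesssim\log\frac{\eta_1^2}{\eta_{T+1}^2}+1+M^2.\tag{14}$$

The function $(1+\log y)^2$ is concave on $[1,\infty)$, so every integrable $Y\ge1$ satisfies $\|\log Y\|_{L^2}\le1+\log\mathbb E[Y]$. The logarithm in (14) therefore has $L^2$ norm at most $1+2\log Q$.

If $\sigma=0$, then $M=0$. Otherwise take $Y=\sum_te^{\nu_t^2/\sigma^2}$. Then $M^2\le\sigma^2\log Y$ and $\mathbb E[Y]\le eT$, so $\|M^2\|_{L^2}\le\sigma^2(2+\log T)\le2A$. ∎

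**Lemma B.3 (Descent).** *Let $V\ge0$ be $\ell$-smooth, let $a_t,\epsilon_t\ge0$ be random variables, and let $B$ be a constant. Suppose that, almost surely,*

$$\langle\nabla V(x_t),\mathbb E_t[\bar g_t]\rangle\ge a_t-\epsilon_t\ \text{ for all }t,\qquad\sum_t\epsilon_t\le B.\tag{15}$$

*Then*

$$\sum_t\mathbb E[a_t]\le\frac Q{\eta_1}\big(2V(x_1)+2\eta_1B+9\ell\|R\|_{L^2}\big).$$

*Proof.* Consider the martingale $N_n:=\sum_{t\le n}\langle\nabla V(x_t),r_t-\mathbb E_t[r_t]\rangle$, and let $N^*:=\max_{n\le T}|N_n|$. Since $\nabla V$ grows at most linearly, $N^*\in L^2$ by Lemma B.2. Smoothness, (15) and $\mathbb E_t[r_t]=-\eta_t\mathbb E_t[\bar g_t]$ give

$$V(x_{t+1})+\eta_ta_t\le V(x_t)+\eta_1\epsilon_t+\tfrac\ell2\|r_t\|^2+N_t-N_{t-1}.$$

Summing, we obtain for $0\le n\le T$

$$V(x_{n+1})+\sum_{t\le n}\eta_ta_t\le U:=V(x_1)+\eta_1B+\tfrac\ell2R+N^*.\tag{16}$$

In particular, $\|\nabla V(x_t)\|^2\le2\ell V(x_t)\le2\ell U$. Martingale increments are orthogonal, and centering does not increase a second moment. Hence Doob's inequality gives

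$$\|N^*\|_{L^2}^2\le4\sum_t\mathbb E\big[\langle\nabla V(x_t),r_t\rangle^2\big]\le8\ell\,\mathbb E[UR]\le8\ell\,\|U\|_{L^2}\|R\|_{L^2}.$$

Thus $\|N^*\|_{L^2}\le\frac12\|U\|_{L^2}+4\ell\|R\|_{L^2}$. Taking $L^2$ norms in the definition of $U$ and rearranging, we get

$$\|U\|_{L^2}\le2V(x_1)+2\eta_1B+9\ell\|R\|_{L^2}.$$

Finally, (16) implies $\sum_ta_t\le U/\eta_{T+1}$. By Cauchy–Schwarz, the right-hand side has expectation at most $\|U\|_{L^2}\,Q/\eta_1$. ∎

### B.2 Proof of the main result

*Proof of Theorem 4.3.* We first verify (15) for the errors $a_t$ of Section 4.2.

In case (i), take $V=F-F^\star$. By (9) and (10), $\|\mathbb E_t[\bar g_t]-g_t\|\le L\,\mathbb E_t[\delta_t]$. Young's and Jensen's inequalities then give

$$\langle g_t,\mathbb E_t[\bar g_t]\rangle\ge\tfrac12\|g_t\|^2-\epsilon_t,\qquad\epsilon_t:=\tfrac{L^2}2\mathbb E_t[\delta_t^2].$$

In cases (ii) and (iii), take $V(x)=\frac12\|x-x^\star\|^2$. For any $y$, convexity of $F_i$ at $y$ and then at $x_t$ gives

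$$\begin{aligned}\langle\nabla F_i(y),x_t-x^\star\rangle&\ge F_i(y)-F_i(x^\star)+\langle\nabla F_i(y),x_t-y\rangle\\&\ge F_i(x_t)-F_i(x^\star)-\langle\nabla F_i(x_t)-\nabla F_i(y),x_t-y\rangle.\end{aligned}$$

Put $y=x_{i,k}^t$, apply (8), average over $i,k$ and take $\mathbb E_t$. This yields

$$\langle x_t-x^\star,\mathbb E_t[\bar g_t]\rangle\ge F(x_t)-F^\star-\epsilon_t,\qquad\epsilon_t:=\mathbb E_t[L\delta_t^2+2G\delta_t].$$

By Lemma B.1, condition (15) holds with $B\lesssim1+\sigma^2\le A$ in cases (i) and (ii), and with $B\lesssim(1+\sigma)(1+\log T)$ in case (iii). Lemmas B.2 and B.3 now give (7), that is, $S\lesssim Q(A+B+\log Q)$. It remains to bound $Q$.

**Smooth objectives.** In both (i) and (ii) we have $\|g_t\|^2\lesssim a_t$; in (ii) this is the inequality $\|g_t\|^2\le2L(F(x_t)-F^\star)$. By (9), (10), Lemma B.1 and (7),

$$Q^2\lesssim1+S+\sum_t\mathbb E[\delta_t^2]+s^2T\lesssim Q(A+\log Q)+s^2T.\tag{17}$$

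Since $\log Q\le\sqrt Q$, we get $Q^2\lesssim\max\{QA,\,Q^{3/2},\,s^2T\}$. Whichever term is largest, $Q\lesssim A+s\sqrt T$. As $A+s\sqrt T\le A(1+s\sqrt T)$, it follows that $A+\log Q\lesssim\Lambda_T$. Hence (7) gives

$$S\lesssim(\Lambda_T+s\sqrt T)\,\Lambda_T.$$

**Lipschitz objectives.** Here $\|\bar g_t\|\le G+\|\bar\xi_t\|$, so $Q\lesssim(1+s)\sqrt T$ by (10). Since $s\le\sigma$, we have $A+B+\log Q\lesssim(1+\sigma^2)(1+\log T)=\Gamma_T$. Hence (7) gives

$$S\lesssim(1+s)\sqrt T\,\Gamma_T.$$

The left-hand side in Theorem 4.3 equals $2S/T$ in case (i) and $S/T$ in cases (ii) and (iii). Dividing by $T$ proves all three bounds. ∎

## C Extension: Slower decay of the local scales

Beyond their main theorem, WDY (Theorem C.3) allow a larger class of schedules for smooth convex losses. Our argument covers these as well.

**Proposition C.1.** *Let $K\ge2$, $\tau>0$ and $p>1/2$. Theorem 4.3(ii) remains valid for $\tau_t\le\tau/((K-1)t^p)$, with a constant that also depends on $\tau$ and $p$.*

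*Proof.* Now $K\tau_t\le2\tau t^{-p}$, so (11) gives $\delta_t\lesssim t^{-p}(1+\nu_t+\eta_t\|x_t-x_1\|)$. By (12), (3) and Cauchy–Schwarz, $\eta_t\|x_t-x_1\|\le\eta\eta_1\sqrt t$. Thus $\delta_t\lesssim1+\nu_t$, which is all that Lemma B.2 needs from the drift.

With $V(x)=\frac12\|x-x^\star\|^2$, the first bound on $\delta_t$ also gives $\mathbb E_t[\delta_t^2]\lesssim t^{-2p}(A+V(x_t))$. Hence $\eta_1\epsilon_t\le c\,t^{-2p}(A+V(x_t))$ for some constant $c\lesssim1$. Define $U$ as in (16), with $\eta_1B:=cA\sum_{t\ge1}t^{-2p}$. Summing the descent inequality now gives

$$V(x_{n+1})+\sum_{t\le n}\eta_ta_t\le U+c\sum_{t\le n}t^{-2p}V(x_t).$$

By induction on $n$, the left-hand side is at most $U\prod_{t\le n}(1+ct^{-2p})$. This is at most $PU$, where $P:=\exp(c\sum_{t\ge1}t^{-2p})\lesssim1$.

The Doob step of Lemma B.3 then gives $\|N^*\|_{L^2}\le\frac12\|U\|_{L^2}+4P\|R\|_{L^2}$. Consequently $\|U\|_{L^2}\lesssim A+\log Q$ and $S\lesssim Q(A+\log Q)$. Moreover, $\sum_t\mathbb E[\delta_t^2]\lesssim A+\|U\|_{L^2}$. So (17) still holds, and the proof concludes as before. ∎
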